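\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\frac{\mathrm{d}t}{t^2}}

\title{A Graded Logarithmic Decomposition and the Sign of Co-information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite outcome space, the $I$-measure of any region of an information diagram is a sum of logarithmic atoms whose signs are known in advance. This theorem of Down and Mediano involves exponentially large cancellation, and it leaves the sign of the region undetermined. We refine it. For $r$ discrete variables of finite joint entropy, every region is an alternating sum of $r$ non-negative terms, obtained by integrating Betti numbers against one positive measure. These terms depend only on the joint distribution, and their total is at most $3^r/2$ times the joint entropy. On finite outcome spaces we then extend the sign rule from atoms to co-informations. If all minimal atoms of a co-information of $r\ge2$ variables have degree $d$, the sign $(-1)^d$ is guaranteed exactly when $d=r$ or $d=r-1\ge3$. This characterises the systems of at most four variables whose co-information is never positive. When the number of variables is part of the input, deciding whether the sign is fixed is coNP-hard. Finally, the new terms separate the Dyadic and Triadic systems from each other and from a third system, which the numerical tests of Down and Mediano cannot tell from the Dyadic one.
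\end{abstract}

\section{Introduction}

\subsection{Background}

Yeung's $I$-measure \cite{yeung} assigns a number $I(R)$ to each region $R$ of the information diagram of $X_1,\ldots,X_r$. Down and Mediano \cite{dm1} realised these regions as concrete sets. Their \emph{atoms} are the subsets $B$ of a finite outcome space with $|B|\ge2$, and each atom has a measure $\mu(B)$ of sign $(-1)^{|B|}$. Their main theorem \cite[Section IV-A]{dm1} attaches a set of atoms $\Delta R$ to each region and proves that
\begin{equation}\label{eq:dm}
I(R)=\sum_{B\in\Delta R}\mu(B).
\end{equation}
They use it to separate the Dyadic and Triadic systems of James and Crutchfield \cite{jc}, which have the same $I$-measure.

Almost all of the sum \eqref{eq:dm} can cancel. For a co-information of non-constant variables on $n$ equiprobable outcomes, with $r$ fixed, the absolute values of the terms add up to $2^{n-O(\log n)}$, while $I(R)=O(\log n)$. The signs of the atoms therefore say little about the sign of a region. In a sequel \cite{dm2}, the same authors gave a necessary condition and a sufficient condition for a co-information to have one sign under all distributions. They proved that XOR is the only negative system of the form $(X,Y,f(X,Y))$, and suggested that a full algebraic characterisation should be possible.

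\subsection{Relation to other decomposition methods}

Li \cite{li} extended \eqref{eq:dm} to general probability spaces, using a finitely additive signed measure built from Poisson arrival times. We take the idea of Poisson sampling from that work. The link between entropy and the number of distinct values in a sample is also familiar in ecology \cite{chao}.

Mainiero \cite{mainiero} pursued the idea that co-information should be an Euler characteristic. His complexes depend on the support of a state, and their Euler characteristics are integers. Hamilton and Leditzky \cite{hl} wrote co-information as an alternating sum of integrated Betti numbers, for a filtration of the simplex of \emph{variables}. In the Shannon case their filtration is determined by the joint entropies, so it cannot separate systems with the same $I$-measure. Our complexes are built on random sets of \emph{outcomes}, and the Betti numbers are those that appear in Hochster's formula for squarefree monomial ideals \cite{hochster}. Other information inequalities under conditions on the support are given in \cite{krv}.

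\subsection{Main contributions}

Section \ref{sec:measure} constructs a positive measure $\nu$ from which both entropy and $\mu$ can be recovered. Section \ref{sec:graded} gives our refinement of \eqref{eq:dm}, Theorem \ref{thm:main}. For discrete variables of finite joint entropy, it replaces the sum over atoms by $r$ terms of known sign and controlled size.

Section \ref{sec:sign} concerns finite outcome spaces. Theorem \ref{thm:degree} finds all pairs $(r,d)$ for which a co-information of $r$ variables generated in degree $d$ must have the sign of its generators. This contains the XOR theorem of \cite{dm2}. Theorem \ref{thm:hard} shows that, for unrestricted $r$, no characterisation of fixed sign can have short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$. Section \ref{sec:dyadic} strengthens the separation of the Dyadic and Triadic systems. The longer proofs are in the appendix.

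\section{Construction of a positive measure}\label{sec:measure}

Let $\Omega$ be a countable outcome space with probabilities $p_\omega$. Logarithms are natural, and $[r]=\{1,\ldots,r\}$. We first recall the objects of \cite{dm1}.

\begin{definition}
An \textbf{atom} is a finite set $B\subseteq\Omega$ of \textbf{degree} $|B|\ge2$. The set of all atoms is $\Delta\Omega$, and
\[
\mu(B)=\sum_{T\subseteq B}(-1)^{|B|-|T|}\,p(T)\log p(T).
\]
The \textbf{content} $\Delta X$ consists of the atoms on which the variable $X$ is not constant. Given $X_1,\ldots,X_r$, a \textbf{region} is a family $R$ of non-empty subsets of $[r]$, called its \textbf{cells}, and
\[
\Delta R=\{B\in\Delta\Omega:\tau(B)\in R\},\qquad \tau(B)=\{i:B\in\Delta X_i\}.
\]
\end{definition}

Write $X_A=(X_i)_{i\in A}$, and let $U_A$ be the region consisting of the cells that meet $A$. The $I$-measure is the unique additive function on regions with $I(U_A)=H(X_A)$. Its value on the cell $[r]$ is the co-information $I(X_1;\ldots;X_r)$.

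\begin{definition}
Let $\xi_\omega$ be independent exponential variables of mean one. Put $W_\omega=p_\omega/\xi_\omega$ and $S_t=\{\omega:W_\omega\ge1/t\}$. For $S\in\Delta\Omega$ define
\[
\nu(S)=\int_0^\infty\Pr(S_t=S)\dt .
\]
\end{definition}

The set $S_t$ contains each outcome independently with probability $1-e^{-tp_\omega}$, so it is almost surely finite. The integral converges because $\Pr(S_t=S)\le\min(1,t^2)$. It is positive whenever all outcomes of $S$ have positive probability.

\begin{lemma}\label{lem:nu}
For every variable $X$ on $\Omega$ and every atom $B$,
\begin{align}
H(X)&=\sum_{S\in\Delta\Omega}\bigl(|X(S)|-1\bigr)\,\nu(S),\label{eq:H}\\
(-1)^{|B|}\mu(B)&=\sum_{S\supseteq B}\nu(S)=\E\min_{\omega\in B}W_\omega.\label{eq:atom}
\end{align}
\end{lemma}

\begin{remark}
For finite $\Omega$, inverting \eqref{eq:atom} gives $\nu(S)=(-1)^{|S|}\sum_{B\supseteq S}\mu(B)$. The positivity of this expression is \cite[Lemma 26]{dm2}. Equation \eqref{eq:atom} is homogeneous of degree one in $p$, so we may use weights that do not sum to one.
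\end{remark}

\section{Graded quantities of information}\label{sec:graded}

\subsection{Homology of a set of atoms}

For $C\subseteq\Delta\Omega$ and finite $S\subseteq\Omega$, put
\[
\chi(C,S)=\sum_{B\in C,\ B\subseteq S}(-1)^{|B|}.
\]
When $\Omega$ is finite, \eqref{eq:atom} and an exchange of sums give
\begin{equation}\label{eq:euler}
\mu(C)=\sum_{B\in C}\mu(B)=\sum_{S}\chi(C,S)\,\nu(S)=\int_0^\infty\E\,\chi(C,S_t)\dt .
\end{equation}
We can now cancel atoms inside each integer $\chi(C,S)$, without reference to the probabilities.

\begin{definition}
A family of sets is \textbf{convex} if it contains every set lying between two of its members. For convex $C\subseteq\Delta\Omega$, form the rational chain complex spanned by the atoms $B\in C$ with $B\subseteq S$. Place $B$ in homological degree $|B|-2$, and use the simplicial boundary with faces outside $C$ omitted. Let $\beta_k(C,S)$ be its $k$th Betti number, and define
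\[
\mu_k(C)=\sum_{S\in\Delta\Omega}\beta_k(C,S)\,\nu(S)\ \ge0 .
\]
If a region $R$ is convex then so is $\Delta R$, and we put $\mu_k(R)=\mu_k(\Delta R)$. For any other region, $\mu_k(R)$ is the sum of $\mu_k$ over its cells.
\end{definition}

By convexity this is the relative chain complex of a pair of simplicial complexes, so the boundary squares to zero. Its Euler characteristic is $\chi(C,S)$.

Following \cite{dm2}, an \textbf{ideal} is an upward-closed set $J\subseteq\Delta\Omega$, and its \textbf{generators} are its minimal atoms. The subsets of $S$ that are not in $J$ form a simplicial complex $K_S$. For non-empty $S$, the long exact sequence of the pair $(2^S,K_S)$ gives
\begin{equation}\label{eq:ideal}
\beta_k(J,S)=\dim\widetilde H_k(K_S),\qquad \chi(J,S)=\widetilde\chi(K_S).
\end{equation}

The \textbf{co-information ideal} is $\Delta X_1\cap\cdots\cap\Delta X_r$. If $G$ is a generator with $|G|\ge3$, then some variable is constant on each set $G\setminus\{\omega\}$. These variables are distinct, since none is constant on $G$. For $r\ge2$ every generator therefore has degree at most $r$, as in \cite[Theorem 24]{dm2}.

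\subsection{The graded correspondence}

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_r$ be variables on a countable outcome space, with finite joint entropy $H$. For every region $R$ the following hold.
\begin{enumerate}
\item[(i)] We have $\mu_k(R)=0$ for $k\ge r$, and
\[
I(R)=\sum_{S\in\Delta\Omega}\chi(\Delta R,S)\,\nu(S)=\sum_{k=0}^{r-1}(-1)^k\mu_k(R),
\]
where the first sum converges absolutely.
\item[(ii)] For every $k$,
\[
\mu_k(R)\le\sum_{A\in R}\binom{|A|-1}{k}H(X_A\mid X_{[r]\setminus A}).
\]
Hence $\sum_k\mu_k(R)\le\frac12(3^r-1)H$, and $\sum_k\mu_k(R)\le2^{r-1}H$ if $R$ is a single cell.
\item[(iii)] $\mu_k(R)$ is at most the sum of $|\mu(B)|$ over the atoms of degree $k+2$ in $\Delta R$.
\item[(iv)] $\mu_k(R)$ depends only on the joint distribution of $X_1,\ldots,X_r$. In particular, refining $\Omega$ does not change it.
\end{enumerate}
\end{theorem}

For finite $\Omega$, part (i) and \eqref{eq:euler} give back \eqref{eq:dm}. Part (iii) says that the new expansion never has more cancellation than the old one. It can have far less.

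\begin{example}
Take the co-information of $r\ge2$ non-constant variables on $n$ equiprobable outcomes. Its ideal has a generator of degree at most $r$, so it has at least $2^{n-r}$ atoms. By \eqref{eq:atom} and Jensen's inequality, each has $|\mu(B)|\ge1/(n\,\E\max_\omega\xi_\omega)$. Thus
\[
\sum_{B\in\Delta R}|\mu(B)|\ge\frac{2^{n-r}}{n(1+\log n)},\qquad\text{whereas}\qquad\sum_k\mu_k(R)\le2^{r-1}\log n .
\]
\end{example}

\section{The sign of co-information}\label{sec:sign}

In this section $\Omega$ is finite. A \textbf{system} is a tuple of functions $X_1,\ldots,X_r$ on $\Omega$, and the distribution on $\Omega$ is allowed to vary. Signs are meant weakly.

Every ideal $J$ is the co-information ideal of some system \cite[Theorem 15]{dm2}. Explicitly, for each maximal subset $F\notin J$, take the variable that merges the outcomes in $F$ and distinguishes all others.

\subsection{An Euler characteristic test}

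For a new outcome $y$, let $yJ=\{B\cup\{y\}:B\in J\}$. This is an ideal on $\Omega\cup\{y\}$.

\begin{proposition}\label{prop:test}
Let $J$ be an ideal and $\varepsilon=\pm1$. The following are equivalent, and they imply that $\varepsilon\mu(J)\ge0$ for every distribution on $\Omega$.
\begin{enumerate}
\item[(a)] $\varepsilon\chi(J,S)\ge0$ for every $S\subseteq\Omega$.
\item[(b)] $-\varepsilon\mu(yJ)\ge0$ for every distribution on $\Omega\cup\{y\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\chi(yJ,T)=-\one[y\in T]\,\chi(J,T\setminus\{y\})$. So by \eqref{eq:euler}, (a) implies both (b) and $\varepsilon\mu(J)\ge0$.

Suppose that $\varepsilon\chi(J,S)<0$. Give weight one to each outcome of $S$, weight $\delta$ to $y$, and weight zero to the rest. Writing $S_t$ for the sample from $\Omega$,
\[
\frac{-\varepsilon\mu(yJ)}{\delta}=\int_0^\infty\frac{1-e^{-\delta t}}{\delta}\;\varepsilon\,\E\,\chi(J,S_t)\dt .
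\]
The expectation is $O(t^2)$ near zero and tends to $\chi(J,S)$ as $t\to\infty$. As $\delta\downarrow0$, the first factor increases to $t$. The integral over any interval $(0,t_0]$ therefore stays bounded, while for large $t_0$ the integral over $[t_0,\infty)$ tends to $-\infty$. So (b) fails.
\end{proof}

\subsection{When the generators decide the sign}

The uniform distribution on a generator $G$ gives $\mu(J)=\mu(G)\neq0$. A fixed sign therefore requires all generators to have degrees of the same parity \cite[Theorem 31]{dm2}. The next theorem says exactly when a common degree is enough.

\begin{theorem}\label{thm:degree}
Let $2\le d\le r$. The inequality
\[
(-1)^d\,I(X_1;\ldots;X_r)\ge0
\]
holds for every distribution on every finite system whose co-information ideal has all generators of degree $d$, if and only if $d=r$ or $d=r-1\ge3$.
\end{theorem}

For $r\ge3$, a \textbf{corner} is a set of $r$ tuples obtained from one $r$-tuple, the $j$th by changing coordinate $j$ alone. The generators of degree $r$ are exactly the sets of $r$ outcomes whose joint values form a corner.

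\begin{corollary}\label{cor:synergy}
A finite system of $r\le4$ variables has non-positive co-information for every distribution if and only if its co-information ideal has no generator of even degree. For $r=3$ this means that any two outcomes agree in some variable. For $r=4$ it means this and, in addition, that the joint values contain no corner. The equivalence fails for every $r\ge5$.
\end{corollary}

\begin{proof}
Necessity was noted above. Without even generators, the ideal is empty or generated in degree three. Now apply Theorem \ref{thm:degree} with $d=3$.
\end{proof}

\begin{remark}
Lemma \ref{lem:three} lists the systems that occur for $r=3$. Up to renaming values, either a variable is constant, or at most one variable is non-zero on each outcome, or the system is XOR. If $(X,Y)$ ranges over a full product and no variable is constant, only XOR remains. This recovers \cite[Theorem 32]{dm2}.
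\end{remark}

\subsection{The general problem}

\begin{theorem}\label{thm:hard}
Given a finite system as a table of values, with any number of variables, it is coNP-hard to decide whether its co-information is non-negative for every distribution. This remains true when all generators of its co-information ideal have degree four.
\end{theorem}

\section{The Dyadic, Triadic and Wagner systems}\label{sec:dyadic}

A simple cubic graph on eight vertices, with a proper three-colouring of its edges, defines a system. The outcome is a uniformly random vertex, and $X_i$ is the edge of colour $i$ at that vertex. Each variable has two bits of entropy and any two determine the outcome, so all such systems have the same $I$-measure. Their co-information is zero, and $K_S$ is the subgraph induced on $S$.

The Dyadic system comes from the cube, and the Triadic system from two disjoint complete graphs on four vertices. We add the \textbf{Wagner system}, given by an eight-cycle coloured alternately, with its four long diagonals in the third colour.

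To separate the first two, \cite[Section VII]{dm1} uses the numbers $\mu(R_m(J))$. Here $J$ is the co-information ideal, and $R_m(J)$ consists of the atoms that contain a member of $J$ of degree $m$.

\begin{theorem}\label{thm:wagner}
The Dyadic and Wagner systems have the same value of $\mu(R_m(J))$ for every $m$. In all three systems $\mu_0(J)=\mu_1(J)$ and $\mu_2(J)=0$, and
\[
\mu_1(J_{\mathrm{Wagner}})<\mu_1(J_{\mathrm{Dyadic}})<\mu_1(J_{\mathrm{Triadic}})=\log2 .
\]
\end{theorem}

\begin{proof}
The cube and the Wagner graph are triangle-free. In both, $J$ consists of sixteen pairs and all larger atoms. Hence $R_2(J)=J$, and for $m\ge3$ the set $R_m(J)$ consists of all atoms of degree at least $m$. Since $\mu(B)$ depends only on $|B|$, the first claim follows.

Graphs have no second homology, so Theorem \ref{thm:main} gives $\mu_0-\mu_1=0$. In the Triadic system $\beta_0(J,S)+1$ counts the values of the shared bit on $S$, so $\mu_0=\log2$ by \eqref{eq:H}. The weight $\nu(S)>0$ depends only on $|S|$. It therefore suffices to compare the sums $b_s=\sum_{|S|=s}\beta_1(J,S)$:
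\[
\begin{array}{l|rrrrrr}
s&3&4&5&6&7&8\\\hline
\text{Wagner}&0&4&24&40&24&5\\
\text{Dyadic}&0&6&24&40&24&5\\
\text{Triadic}&8&38&72&68&32&6
\end{array}
\]
The last row is $8\binom4{s-3}+6\binom4{s-4}$. In the first two rows, $b_4$ counts four-cycles. Both of those graphs are three-connected. Their only separating triples are the eight vertex neighbourhoods, each of which leaves two components. Counting edges, vertices and components gives $b_s=12\binom6{s-2}-(s-1)\binom8s+8\cdot\one[s=5]$ for $s\ge5$.
\end{proof}

For the Triadic system, $\mu_0$ and $\mu_1$ thus recover the shared bit and the XOR bit that cancel in the co-information.

\section{Conclusion}

\subsection{Main Contributions}

For discrete variables of finite joint entropy, we refined the correspondence between regions and atoms into an expansion with $r$ terms of known sign, bounded in terms of $r$ and the joint entropy. On finite spaces we determined when generators of one degree force the sign of a co-information, and showed that the general sign problem is coNP-hard.

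\subsection{Limitations}

The terms $\mu_k$ do not form a partial information decomposition. For the mutual information of two independent fair bits, for example, $\mu_0=\mu_1>0$. Theorem \ref{thm:hard} uses an unbounded number of variables. We have not determined the complexity of recognising non-negative co-information for fixed $r\ge3$, or non-positive co-information for fixed $r\ge5$.

\appendices
\section{Proofs for results}

We use two standard facts from topology. The \emph{nerve theorem} \cite{bjorner} says that a finite complex covered by subcomplexes, all of whose non-empty intersections are contractible, is homotopy equivalent to the nerve of the cover. \emph{Alexander duality} \cite{hatcher} gives $\dim\widetilde H_2(N)=\dim\widetilde H_0(\mathbb S^3\setminus N)$ for a non-empty proper subcomplex $N$ of a triangulated three-sphere.

\subsection*{Proof of Lemma \ref{lem:nu}}

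\begin{proof}
For $q\ge0$ let $f_t(q)=1-e^{-tq}-q(1-e^{-t})$. Integration by parts and Frullani's integral give
\[
\int_0^\infty f_t(q)\dt=\int_0^\infty q\,\frac{e^{-tq}-e^{-t}}{t}\,\mathrm dt=-q\log q .
\]
The expectation of $|X(S_t)|-\one[S_t\neq\varnothing]$ is $\sum_xf_t(\Pr(X=x))$, and $f_t\ge0$ on $[0,1]$. Tonelli's theorem now gives \eqref{eq:H}. For $|B|\ge2$ the constant and linear parts of $f_t$ cancel in the alternating sum, so
\[
-\sum_{T\subseteq B}(-1)^{|T|}f_t(p(T))=\prod_{\omega\in B}(1-e^{-tp_\omega})=\Pr(B\subseteq S_t).
\]
Integrating gives the first equality of \eqref{eq:atom}. The second follows from $\int_0^\infty\one[w\ge1/t]\,t^{-2}\,\mathrm dt=w$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Part (ii).} First let $R$ be a single cell $A$. The chain complex of $(\Delta R,S)$ is a direct sum over the non-empty fibres $F$ of $X_{[r]\setminus A}$ on $S$. By \eqref{eq:ideal}, the summand for $F$ has the reduced homology of the complex of subsets of $F$ on which some $X_i$ with $i\in A$ is constant. This complex is covered by the simplices $F\cap X_i^{-1}(x)$. It is therefore homotopy equivalent to their nerve $N_F$, whose facets are
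\begin{equation}\label{eq:nerve}
\sigma_\omega=\{(i,X_i(\omega)):i\in A\},\qquad\omega\in F .
\end{equation}

Add these $|X_A(F)|$ facets one at a time. The first is contractible. Each later facet meets the earlier ones in a subcomplex $L$ of a simplex with $|A|$ vertices. By Mayer--Vietoris, it raises $\dim\widetilde H_k$ by at most $\dim\widetilde H_{k-1}(L)$, where $\widetilde H_{-1}(\{\varnothing\})=\mathbb Q$. This is at most $\binom{|A|-1}{k}$, the dimension of the reduced $(k-1)$-cycles of that simplex. Summing over $F$ gives
\[
\beta_k(\Delta R,S)\le\binom{|A|-1}{k}\bigl(|X_{[r]}(S)|-|X_{[r]\setminus A}(S)|\bigr).
\]
Summing against $\nu$ and using \eqref{eq:H} proves (ii) for a cell.

If $R$ is convex and $A$ is a maximal cell, then $R\setminus\{A\}$ is convex. Its chain complex is a subcomplex of that of $R$, and the quotient is the complex of $\{A\}$. The long exact sequence and induction give $\mu_k(R)\le\sum_{A\in R}\mu_k(\{A\})$. For other regions this holds by definition. Part (ii) follows, using $\sum_{A\neq\varnothing}2^{|A|-1}=(3^r-1)/2$.

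\emph{Part (i).} Part (ii) and the identity $\chi=\sum_k(-1)^k\beta_k$ give the vanishing, the absolute convergence and the second equality. (For a non-convex region, apply the identity to each cell.) The function $R\mapsto\sum_S\chi(\Delta R,S)\nu(S)$ is additive, so it remains to evaluate it on $U_A$.

We have $\Delta U_A=\Delta X_A$. The sum of $(-1)^{|B|}$ over the non-empty subsets of a non-empty set is $-1$. Applying this to $S$ and to each fibre of $X_A$ on $S$ gives $\chi(\Delta X_A,S)=|X_A(S)|-1$. By \eqref{eq:H}, the value on $U_A$ is $H(X_A)$.

\emph{Part (iii).} A Betti number is at most the dimension of its chain group. Sum this inequality against $\nu$ and use \eqref{eq:atom}.

\emph{Part (iv).} We may assume that $R$ is convex. Suppose that distinct $\omega,\omega'\in S$ have the same joint value. The quotient of the complex for $S$ by the complex for $S\setminus\{\omega'\}$ is spanned by atoms containing $\omega'$. Adding or removing $\omega$ does not change $\tau$ on these atoms. Coning with $\omega$ is therefore a contracting homotopy of the quotient.

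It follows that $\beta_k(\Delta R,S)$ depends only on the set $X_{[r]}(S)$. The random set $X_{[r]}(S_t)$ contains each joint value $x$ independently with probability $1-e^{-t\Pr(X_{[r]}=x)}$. Since $\mu_k(R)=\int_0^\infty\E\,\beta_k(\Delta R,S_t)\,t^{-2}\,\mathrm dt$, this proves (iv).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:degree}}

Merging outcomes with equal joint values changes neither the co-information nor the degrees of the generators. So we treat $\Omega$ as a set of $r$-tuples, called \emph{points}. The ideal $J$ consists of the sets of points with no constant coordinate, and we write $I=\mu(J)$.

Let $e_j$ be the $j$th unit vector. By the observation after \eqref{eq:ideal}, we can permute coordinates and rename values so that a given generator of degree $d\ge3$ restricts to $e_1,\ldots,e_d$ on the first $d$ coordinates. The \emph{ball} is the set of tuples with at most one non-zero entry. The \emph{XOR set} is $\{100,010,001,111\}$.

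\begin{lemma}\label{lem:three}
Suppose that a set of triples has no constant coordinate, and that any two of its points agree somewhere. After renaming values, it lies in the ball or equals the XOR set.
\end{lemma}

\begin{proof}
It has a generator, necessarily of degree three, so we may assume that it contains $e_1,e_2,e_3$. A triple with exactly two non-zero entries differs everywhere from some $e_j$. A triple with three non-zero entries agrees somewhere with each $e_j$ only if it is $111$. The only points of the ball that agree somewhere with $111$ are the $e_j$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $d\ge3$. Suppose that the projection of $\Omega$ to its first $d$ coordinates lies in the ball, or that $d=3$ and it lies in the XOR set. If $r=d$, or if $r=d+1$ and $\Omega$ has no corner, then $(-1)^dI\ge0$.
\end{lemma}

\begin{proof}
Let $J'$ be the co-information ideal of the first $d$ coordinates, and let $g(p)=(-1)^d\mu(J')$ under the weights $p$.

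In the ball case, let $\Omega_j$ be the set of points with non-zero $j$th entry, for $j\in[d]$. Let $\Omega_0$ be the set of remaining points, and put $q_j=p(\Omega_j)$. An atom lies in $J'$ exactly when it meets all of $\Omega_1,\ldots,\Omega_d$. So $\chi(J',S)=(-1)^d$ if $S$ meets all of these and misses $\Omega_0$, and $\chi(J',S)=0$ otherwise. By \eqref{eq:euler},
\begin{equation}\label{eq:ball}
g(p)=\int_0^\infty e^{-tq_0}\prod_{j=1}^d(1-e^{-tq_j})\dt .
\end{equation}
If $\Omega_0$ is empty, this equals $\E\min_jq_j/\xi_j$.

In the XOR case we compute $g$ on the four projected points, with masses $q_1,\ldots,q_4$. There $K_S$ is a complete graph, so $-\chi=\one[|S|\ge3]+2\cdot\one[|S|\ge4]$. Integrating as in \eqref{eq:atom}, $g$ is the expectation of the second smallest of the numbers $q_j/\xi_j$ plus twice the smallest. That is,
\[
g(p)=\E\min_{i\neq j}\,(q_i/\xi_i+2q_j/\xi_j).
\]
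In both cases $g\ge0$, which settles $r=d$.

Let $r=d+1$, and let $p^u$ be the restriction of $p$ to the fibre where the last coordinate is $u$. The ideal $J$ consists of the atoms of $J'$ that lie in no single fibre, so
\[
(-1)^dI=g(p)-\sum_ug(p^u).
\]
In the XOR case, and in the ball case with $\Omega_0$ empty, $g$ is an average of minima of linear functions. It is therefore superadditive, as required.

Otherwise $\Omega_0$ meets some fibre $u_0$. No other fibre meets all of $\Omega_1,\ldots,\Omega_d$, since that would give a corner. So $g(p^u)=0$ for $u\neq u_0$. If $g(p^{u_0})>0$, then the fibre $u_0$ meets all of $\Omega_1,\ldots,\Omega_d$, and for the same reason it contains $\Omega_0$. Then $p$ and $p^{u_0}$ have the same $q_0$, and \eqref{eq:ball} gives $g(p^{u_0})\le g(p)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $J$ is generated in degree $d\ge4$ and $r\in\{d,d+1\}$, then $(-1)^dI\ge0$.
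\end{lemma}

\begin{proof}
We may assume that $J$ is non-empty. Every set of fewer than $d$ points has a constant coordinate. Take a generator $s^1,\ldots,s^d$ restricting to $e_1,\ldots,e_d$. For a point $w$, let $D=\{j\le d:w_j\neq0\}$.

If $D=[d]$, then $w$ and two suitable $s^j$ have no constant coordinate, which is impossible. If $2\le|D|<d$, consider $Q=\{w\}\cup\{s^j:j\notin D\}$. It has $d-|D|+1<d$ points, and none of the first $d$ coordinates is constant on it. So $r=d+1$ and the last coordinate is constant on $Q$. Adding one suitable $s^j$ to $Q$ then gives a member of $J$, which forces $|D|=2$.

If $|D|\le1$ for every point, Lemma \ref{lem:ball} applies. Otherwise $r=d+1$, and we may assume that some $w$ has $D=\{1,2\}$. Rename the last coordinate so that it is zero on $Q$. Call the set of non-zero coordinates of a point its \emph{support}. Then $w$ has support $\{1,2\}$, and $s^j$ has support $\{j\}$ for $3\le j\le d$. After exchanging the indices $1$ and $2$ if necessary, $s^1$ has support $\{1,r\}$.

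Let $v$ be a point with $v_k\neq0$ for some $3\le k\le d$. Put $P=\{s^j:3\le j\le d,\ j\neq k\}$, which has $d-3\ge1$ points. The only coordinate that can be constant on $\{v,w\}\cup P$ is $r$, so $v_r=0$. The only one that can be constant on $\{v,s^1\}\cup P$ is $2$, so $v_2=0$. Suppose that $v_l\neq0$ for another $3\le l\le d$. Then $v_1=0$ by the bound $|D|\le2$, and the $d-1$ points $\{v,w,s^1\}\cup(P\setminus\{s^l\})$ have no constant coordinate, which is impossible. So the support of $v$ is $\{k\}$ or $\{1,k\}$.

Suppose that some such $v$ has support $\{1,k\}$. Then no point $v'$ is non-zero in both coordinates $2$ and $r$, since $\{v,v'\}\cup P$ would have no constant coordinate. The projection to coordinates $2,\ldots,r$ thus lies in the ball, and Lemma \ref{lem:ball} applies.

In the remaining case, every support is either $\{k\}$ with $3\le k\le d$, or a subset of $\{1,2,r\}$. A set on which no coordinate is identically zero contains points with supports $\{3\}$ and $\{4\}$, so it belongs to $J$. Hence $K_S$ is the union of the $r$ simplices $\{s\in S:s_i=0\}$. Their nerve has homology in a degree at least $r-2$ only if it is the boundary of the simplex on $[r]$. In that event $S$ has a point of support $\{i\}$ for every $i$, and these form a corner, which is excluded.

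Also, $K_S$ contains all subsets of $S$ of size less than $d$, so it has no reduced homology below degree $d-2=r-3$. Therefore $\chi(J,S)=(-1)^d\beta_{d-2}(J,S)$, and \eqref{eq:euler} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:four}
Let $r=4$. If any two points of $\Omega$ agree somewhere and $\Omega$ has no corner, then $I\le0$.
\end{lemma}

\begin{proof}
Take a counterexample that minimises $|\Omega|$ plus the total number of values used by the four coordinates. Every proper subset of $\Omega$ then has non-positive co-information under all weights. By Lemmas \ref{lem:three} and \ref{lem:ball},
\begin{equation}\label{eq:star}
\text{for any three coordinates, some two points differ in all three.}
\end{equation}
We use the nerves $N_S$ of \eqref{eq:nerve} with $A=[4]$, for which $\chi(J,S)=\widetilde\chi(N_S)$ when $S\neq\varnothing$.

\medskip
\emph{Case 1: some coordinate, say the fourth, takes at least three values.} Call its values \emph{levels}. Merging two levels $a,b$ removes from $J$ exactly the atoms inside $X_4^{-1}(\{a,b\})$. This is a proper subset of $\Omega$, so the removed atoms have non-positive total measure. The merged system therefore has positive co-information, and by minimality it has a corner.

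Lift this corner to $\Omega$, where it cannot remain a corner. We obtain a point $(z,t)$ with $t\notin\{a,b\}$, the \emph{hub}, together with three \emph{legs}. The first three coordinates of the $j$th leg differ from $z$ in coordinate $j$ alone. The levels of the legs lie in $\{a,b\}$, and both occur. Call this an $\{a,b\}$-\emph{claw}. One exists for every pair of levels.

By \eqref{eq:star}, two points differ in the first three coordinates. They must share a level $c$. Choose two other levels $a,b$. After relabelling, an $\{a,b\}$-claw is
\[
(000,t),\quad(100,a),\quad(010,b),\quad(001,b).
\]
Describe the first three coordinates of a point by a pattern in which $*$ denotes any non-zero entry. Every point agrees somewhere with each of these four. So the pattern $0{*}{*}$ forces level $a$, and the patterns ${*}0{*}$ and ${*}{*}0$ force level $b$. The pattern ${*}{*}{*}$ forces the point $(111,t)$.

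Two triples in the ball agree somewhere, so one of our two points at level $c$ has pattern ${*}{*}{*}$. Thus $t=c$ and $w=(111,c)\in\Omega$. Comparison with $w$ shows that the pattern $000$ also forces level $c$.

Consider an $\{a,c\}$-claw. Its hub cannot have pattern $000$, ${*}{*}{*}$ or $0{*}{*}$. Its legs cannot have pattern ${*}0{*}$ or ${*}{*}0$, and this rules out a hub with exactly one non-zero entry. Exchanging coordinates $2$ and $3$ if necessary, the hub has pattern ${*}{*}0$. Its third leg is then $w$, so the hub is $(110,b)$. Its first leg is $010$ at level $a$ or $c$. A point of pattern ${*}0{*}$ would differ from this leg everywhere, so that pattern does not occur in $\Omega$.

Now consider a $\{b,c\}$-claw. Its hub cannot have pattern $000$, ${*}{*}{*}$, ${*}{*}0$ or ${*}0{*}$. Its legs cannot have pattern $0{*}{*}$ or ${*}0{*}$, which again rules out a hub with exactly one non-zero entry. So the hub has pattern $0{*}{*}$. Its first leg is $w$, so the hub is $(011,a)$.

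Since $(110,b)$ and $(011,a)$ lie in $\Omega$, neither $(001,c)$ nor $(100,c)$ does. Consequently, the set of coordinates in which any other point agrees with $w$ is a non-empty subset of $\{1,2\}$, $\{2,3\}$ or $\{2,4\}$. For non-empty $S\not\ni w$, the facet $\sigma_w$ therefore meets $N_S$ in a non-empty forest $L$. Hence
\[
\chi(J,S\cup\{w\})=\chi(J,S)-\widetilde\chi(L)\le\chi(J,S).
\]
Also $\chi(J,\{w\})=\chi(J,\varnothing)=0$. By \eqref{eq:euler}, setting the weight of $w$ to zero does not decrease $I$. This contradicts minimality.

\medskip
\emph{Case 2: $\Omega\subseteq\{0,1\}^4$.} Some $S\subseteq\Omega$ has $\chi(J,S)>0$. Since $K_S$ is connected, $\widetilde H_2(N_S)\neq0$. The complex $N_S$ lies in the boundary of the four-dimensional cross-polytope, whose facets are indexed by $\{0,1\}^4$. By Alexander duality its complement is disconnected. The interiors of two adjacent facets outside $S$ are joined in this complement through their common triangle, and every point of the complement is joined to the interior of a facet outside $S$. So deleting $S$ disconnects the graph of the four-cube. We examine the components that remain.

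A component with one vertex has its four neighbours in $S$, and these form a corner.

A component with two vertices may be taken to be $\{0000,0001\}$. Then $S$ contains $\{e_1,e_2,e_3\}\times\{0,1\}$. Every point of $\Omega$ must agree with each $e_j$ in one of the first three coordinates, and a point beginning $000$ would complete a corner. So $\Omega$ projects into the XOR set, contrary to \eqref{eq:star}.

A larger component contains a path, which we may take to be $0100,0000,1000$. The neighbours of this path include the antipodal pairs $\{1010,0101\}$ and $\{1001,0110\}$. The set $S$ contains at most one point from each pair. So the component has at least five vertices, and by symmetry we may assume that it contains $1010$. The vertices $0100,0000,1000,1010$ and their neighbours number twelve: all eight ending in $0$, and four others. Any second component avoids these, so it has at most four vertices. But we have shown that every component has at least five, which is a contradiction.
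\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
For $d=r=2$ the inequality is the non-negativity of mutual information. For $d=r=3$ it follows from Lemmas \ref{lem:three} and \ref{lem:ball}. The case $(r,d)=(4,3)$ is Lemma \ref{lem:four}, and the cases with $d\ge4$ and $r\le d+1$ are Lemma \ref{lem:large}.

Repeating a variable does not change the ideal. It therefore remains to give counterexamples for $(r,d)=(3,2)$, and for $r=d+2$ with $d\ge3$.

For the first, let $\pi$ be a uniformly random permutation of $[3]$, and let $X_i=\pi(i)$. Among any three permutations, two have the same parity, and these differ everywhere. So $J$ is generated in degree two. However, $I=3\log3-2\log6<0$.

For the second, let $J_0$ be the ideal on $\{1,2,3,4\}$ generated by $\{1,3\}$ and $\{2,4\}$. Put $J=y_1\cdots y_{d-2}J_0$, which is generated in degree $d$. There are $d+2$ maximal sets outside $J$: each omits either one $y_j$, or one element from each generator of $J_0$. So $J$ is the co-information ideal of $d+2$ variables. We have $\chi(J_0,\{1,3\})=1$ and $\chi(J_0,\{1,2,3,4\})=-1$, so $\chi(y_2\cdots y_{d-2}J_0,\cdot)$ takes both signs. By Proposition \ref{prop:test}, so does $\mu(J)$.
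\end{proof}

\subsection*{Proof of Theorem \ref{thm:hard}}

\begin{proof}
We adapt the reduction from satisfiability to paths with forbidden pairs \cite{gmo}. Take a 3-CNF formula with $m\ge1$ clauses, and let $L_i$ be the set of literal occurrences in clause $i$. On the vertex set $V=\{h_0,\ldots,h_m\}\cup L_1\cup\cdots\cup L_m$ define two graphs. The graph $G_+$ joins each vertex of $L_i$ to $h_{i-1}$ and $h_i$. The graph $G_-$ joins two occurrences if they lie in the same clause or contradict each other.

Let $\Omega=V\cup\{a,b\}$. Let $K$ consist of all subsets of size at most two, together with these triangles:
\begin{itemize}
\item $\{a,u,v\}$, for each pair $u,v\in V$ that is not an edge of $G_-$;
\item $\{b,u,v\}$, for each edge $uv$ of $G_+$;
\item $\{a,b,h_0\}$ and $\{a,b,h_m\}$.
\end{itemize}
Put $J=\Delta\Omega\setminus K$. No triple in $V$ is a face, and neither is $\{b,h_0,h_m\}$. So every set of four points contains a triple outside $K$, and $J$ is generated in degree three. If a non-empty set $S$ contains $\theta(S)$ triangles of $K$, then \eqref{eq:ideal} gives
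\[
\chi(J,S)=\theta(S)-\binom{|S|-1}{2}.
\]

We claim that some $S$ has $\chi(J,S)>0$ exactly when the formula is satisfiable. If $S$ omits $a$ or $b$, then all its triangles share a vertex, so $\chi(J,S)\le0$. Otherwise write $S=T\cup\{a,b\}$ with $T\subseteq V$. Put $n_i=|T\cap L_i|$ and $z_i=\one[h_i\in T]$. Let $e_\pm(T)$ count the edges of $G_\pm$ inside $T$, and let $\kappa$ count the contradictory pairs in $T$ that come from different clauses. Then
\begin{align*}
\chi(J,S)&=e_+(T)-e_-(T)-|T|+z_0+z_m\\
&=\sum_{i=1}^m\left[n_i(z_{i-1}+z_i-1)-\binom{n_i}2\right]-\sum_{i=1}^{m-1}z_i-\kappa .
\end{align*}
The $i$th bracket is at most $z_{i-1}z_i\one[n_i\ge1]$.

Suppose that some $z_j=0$. Bound the bracket by $z_i$ for $i<j$, by $z_{i-1}$ for $i>j+1$, and by zero for $i\in\{j,j+1\}$. This gives $\chi(J,S)\le0$. If instead every $z_j=1$, then $\chi(J,S)>0$ forces $\kappa=0$ and $n_i\ge1$ for all $i$. So $T$ contains a consistent choice of a literal from every clause. Conversely, one true literal from each clause under a satisfying assignment, together with all the $h_j$, gives $\chi(J,S)=1$. This proves the claim.

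By Proposition \ref{prop:test} with $\varepsilon=-1$, the formula is unsatisfiable exactly when $\mu(yJ)\ge0$ for every distribution. The ideal $yJ$ is generated in degree four. The maximal sets outside it are $\Omega$ and the sets $F\cup\{y\}$ with $F$ a facet of $K$. Taking one variable for each of these gives, in polynomial time, a system whose co-information is $\mu(yJ)$.
\end{proof}

\end{document}
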